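# Transfer Learning with a Hidden Confounder via Its Largest Atoms

Claude

*Autonomous unpublished manuscript*

## Abstract

Confounded offline data can tell a bandit learner more when the marginal distribution of the hidden confounder is known. Existing methods insert this whole distribution into a nonconvex program, one arm at a time. We ask how much of the distribution matters for all arms jointly. With a continuous observed context, the closure of the set of $K$-armed bandit instances compatible with the data depends on the confounder's distribution only through its $K(K+1)/2-1$ largest point masses. This covers entire reward distributions, including continuous ones. For rewards with $m\le K$ values, the number drops to $\lfloor Km/2\rfloor$. Both counts are optimal, even among arbitrary continuous summaries of the distribution. We also obtain the exact count for every subset of arms, a dual formula for sharp linear bounds, and explicit errors for discrete contexts. It follows that the worst-case regret of every bandit algorithm depends only on these few masses. For finite action sets and continuous contexts, we also settle an open question on the convergence of discretized causal bounds.

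## 1 Introduction

A bandit learner can often start from a log written by another agent. If that agent acted on a variable missing from the log, the reward distributions of the arms are not identified. Gong, You and Zhang (2023), hereafter GYZ, supplement the law of the logged action, reward and context $(A,Y,W)$ with the marginal law of the missing confounder $U$. They bound each arm's mean over all compatible causal models and pass the intervals to a UCB algorithm.

The law of $U$ can be a large object, such as a table of genotype frequencies, and its owner may prefer to release only a few statistics. Meanwhile, all arms share one confounder, so the intervals discard information. Section 2.2 gives an example in which they overlap although the data determine the best arm. The learner's real knowledge is the set of all compatible bandit instances.

We therefore ask: *how many numbers about the law of $U$ determine this set?* It is not evident that finitely many suffice. With continuous rewards the set is infinite-dimensional, and each further confounder state offers another way to slice the reward distributions.

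**Our contributions.** Consider $k$ of the $K$ arms, with rewards taking $m\le\infty$ values, and put

$$d=\min\Big\{\Big\lfloor \frac{km}{2}\Big\rfloor,\ \binom{k+1}{2}-\mathbb 1\{k=K\}\Big\}.\tag{1}$$

For an atomless context, the $d$ largest atoms of $U$ determine the closed joint identified set of the $k$ reward distributions (Theorem 3.2). No continuous summary with fewer than $d$ coordinates does so (Theorem 3.3). Table 1 lists the cases.

| Target | Rewards | Numbers needed about $U$ |
|---|---|---|
| One arm | any | $1$ |
| $k$ arms | Bernoulli | $k$ |
| $k$ arms | $m\le k$ values | $\lfloor km/2\rfloor$ |
| $k<K$ arms | $m>k$, or continuous | $k(k+1)/2$ |
| All $K$ arms | $m>K$, or continuous | $K(K+1)/2-1$ |

Table 1: Summary of results. Each entry is necessary and sufficient.

The upper bound rests on a structural fact. The states of an extremal confounder can be ordered so that the odds of choosing an arm more than double each time that arm reappears. The Cauchy–Schwarz inequality then assigns to every state its own arm or pair of arms.

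**Related works.** Without information on $U$, the sharp bounds are those of Manski (1990). Li and Pearl (2022) introduced the problem with a known confounder marginal and gave outer bounds for one arm. GYZ formulated the sharp problem and approximated it by sampling. A later version of their paper uses a hit-and-run sampler. These methods, like the general solver of Duarte et al. (2024), work with the whole marginal. Cross and Manski (2002) studied a related problem in which the law of the missing variable is known conditionally on the observed regressors.

Other restrictions on a confounder include small entropy (Jiang et al. 2023), known cardinality (Zjawin et al. 2021), and finitely many Gaussian types (Jun and Zincenko 2026). Bonvini and Kennedy (2022) bound effects through the proportion of confounded units, assuming that membership in that group is independent of the outcome given treatment and covariates. Our one-arm formula has a similar budget form, combined with the trimming of Horowitz and Manski (1995).

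Cardinality bounds for latent variables (Rosset et al. 2018, Zhang et al. 2022) grow with the observed alphabets and leave the latent law free. Here the latent law is prescribed, and the count stays bounded as the reward alphabet grows. Perturbing an optimizer to bound its cardinality is a technique from information theory (Gohari and Anantharam 2012). Our use of the context to remove randomization is classical (Dvoretzky et al. 1951, Lindenstrauss 1966, Starr 1969). To our knowledge, the doubling property, the counting argument and the matching construction are new.

**Organization.** Section 2 gives the model and an example. Section 3 states the main results, and Section 4 applies them to transfer learning. Appendix A contains the proofs.

## 2 Preliminaries

### 2.1 Causal models and compatible instances

The action set is $[K]=\{1,\dots,K\}$ with $K\ge2$. The variables $W$ and $U$ take values in standard Borel spaces $\mathcal W$ and $\mathcal U$. All reward laws have densities with respect to a fixed probability measure $\kappa$ on $[0,1]$, whose support has $m\in\{2,3,\dots,\infty\}$ points.

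A *model* consists of a law for $(W,U)$, a logging policy $\pi(a\mid w,u)$, and jointly measurable reward densities $f(y\mid a,w,u)$. These are the structural causal models in problem (4) of GYZ. Logging may be deterministic, and the data do not restrict $f$ where $\pi=0$.

Fix $k\le K$. The *instance* generated by a model is

$$R=(R_1,\dots,R_k)\in L^1(\kappa)^k,\qquad R_a(y)=\mathbb E f(y\mid a,W,U).$$

Thus $R_a$ is the reward density under $\mathrm{do}(A=a)$. Its mean is $\mu_a$. The distance between two instances is the largest total variation distance between corresponding arms.

Let $\mathfrak B(P,\nu)$ be the set of instances generated by models with $(A,Y,W)\sim P$ and $U\sim\nu$. The causal bounds $l(a)$ and $h(a)$ are the infimum and supremum of $\mu_a$ over this set. We write

- $P_w$ for the law of $(A,Y)$ given $W=w$;
- $\eta=\sup_w P(W=w)$, so that $\eta=0$ for an atomless context;
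- $q_1\ge q_2\ge\cdots$ for the point masses of $\nu$, padded with zeros, and $S_j=q_1+\dots+q_j$.

### 2.2 A motivating example

**Example.** Take two Bernoulli arms, each logged with probability $1/2$, with logged success rates $2/3$ and $1/3$. Let $W$ be uniform on $[0,1]$ and independent of $(A,Y)$. Let $\nu=(1-\varepsilon,\varepsilon)$ with $1/6<\varepsilon<1/5$.

On a set of contexts of probability $3\varepsilon$, let the rare state occur exactly when $(A,Y)=(2,0)$, and let it never occur elsewhere. This gives $\mu_2=1/3+\varepsilon$. A symmetric model gives $\mu_1=2/3-\varepsilon$. The product of the two intervals therefore contains a neighborhood of $(1/2,1/2)$, and minimax regret over it is of order $\sqrt T$.

However, every compatible model satisfies

$$\mu_1-\mu_2\ge(1-5\varepsilon)/3>0,\tag{2}$$

as shown in Appendix A.6. A learner who knows the joint set has zero regret.

## 3 The Joint Identified Set

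### 3.1 Pricing the confounder states

Take $g\in L^\infty(\kappa)^k$ and write $\langle g,R\rangle=\sum_a\int g_aR_a\,d\kappa$. Let $\bar g_a$ be the essential supremum of $g_a$, and define the *loss* $\ell_a=\bar g_a-g_a\ge0$. If $k<K$, pool the remaining arms into one arm $0$ with $\ell_0=0$. The Manski upper bound on $\langle g,R\rangle$ is

$$M(g)=\sum_{a=1}^k\bar g_a-\mathbb E\,\ell_A(Y).$$

For a finite measure $\rho$ on arm–reward pairs, let $|\rho|$ be its mass, $e_a(\rho)$ the mass of arm $a$, and $x_a(\rho)$ the mean loss of arm $a$. Set $x_a(\rho)=0$ if $e_a(\rho)=0$. Define

$$\Phi(\rho)=\sum_a\big(|\rho|-e_a(\rho)\big)\,x_a(\rho).$$

If $Q_{w,u}$ is a model's law of $(A,Y)$ given $(W,U)=(w,u)$, then

$$\langle g,R\rangle\le M(g)-\mathbb E\,\Phi(Q_{W,U}).\tag{3}$$

To see this, put $X_a=\int\ell_a f(\cdot\mid a,W,U)\,d\kappa$. Then $\langle g,R\rangle=M(g)-\mathbb E\sum_a(1-\pi(a\mid W,U))X_a$. Where $\pi>0$, we have $X_a=x_a(Q_{W,U})$. Where $\pi=0$, $X_a$ is nonnegative and can be made arbitrarily small. Hence equality in (3) can be approached by changing $f$ only where $\pi=0$.

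Now give finitely many states prices $\lambda_j\ge0$. An *allocation* of $\rho$ is a decomposition $\rho=\sum_j\rho_j$ into nonnegative measures. Its *cost* is

$$\sum_j\big[\lambda_j|\rho_j|+\Phi(\rho_j)\big],$$

and $\varphi_\lambda(\rho)$ denotes the minimum cost. The minimum is attained, because the densities $(d\rho_j/d\rho)_j$ range over a weak-* compact set on which the cost is lower semicontinuous.

A *piece* is a nonzero restriction of some $\rho_j$ to one arm. A minimizer is *lean* if no minimizer has fewer pieces. Define the odds against arm $a$ and the level of state $j$ by

$$o_a(\rho_j)=\frac{|\rho_j|-e_a(\rho_j)}{e_a(\rho_j)},\qquad c_j=\lambda_j+\sum_a x_a(\rho_j).$$

**Lemma 3.1 (Doubling)** In a lean minimizer, suppose arm $a$ has pieces in states $u\ne v$, with $x_a(\rho_u)\le x_a(\rho_v)$. Then

$$x_a(\rho_u)<x_a(\rho_v),\qquad c_u<c_v,\qquad o_a(\rho_v)<\tfrac12\,o_a(\rho_u).$$

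The levels do not depend on the arm, so one ordering of the states works for all arms.

**Lemma 3.2 (Counting)** Let $\sigma^1,\dots,\sigma^N$ be probability vectors on $[k]$, and put $o^j_a=1/\sigma^j_a-1$. Suppose $o^v_a<o^u_a/2$ whenever $u<v$ and $\sigma^u_a\sigma^v_a>0$. Then $N\le\binom{k+1}{2}$.

**Theorem 3.1** For every $g$, every $\rho$ and every finite list of prices, some minimizer has at most $d+1$ nonempty states.

### 3.2 The largest atoms suffice

Let $n$ be the first $j\le d$ with $S_j=1$, or $n=d+1$ if there is none. Put

$$\bar q=(q_1,\dots,q_{n-1},\,1-S_{n-1}).$$

An *$n$-state model* reproduces $P$ and has $U\in[n]$, with an arbitrary law $r$. Let $\mathcal C$ be the convex hull of the pairs $(r,R)$ generated by such models, and define

$$\mathfrak B^\circ=\operatorname{cl}\big\{R:\ (r,R)\in\mathcal C\text{ for some }r\text{ with }r_1+\dots+r_j\ge S_j\text{ for all }j<n\big\}.$$

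This closed convex set depends on $\nu$ only through $q_1,\dots,q_d$.

**Theorem 3.2** For all $P$ and $\nu$, the following hold.

(i) $\mathfrak B(P,\nu)\subseteq\mathfrak B^\circ$, and for every $g$,

$$\sup_{R\in\mathfrak B^\circ}\langle g,R\rangle=M(g)-\max_{0=\lambda_1\le\dots\le\lambda_n}\big\{\mathbb E\,\varphi_\lambda(P_W)-\lambda\cdot\bar q\big\}.\tag{4}$$

(ii) If $\eta=0$, then $\operatorname{cl}\mathfrak B(P,\nu)=\mathfrak B^\circ$.

(iii) For any $\eta$, the sets of mean vectors of $\mathfrak B(P,\nu)$ and $\mathfrak B^\circ$ are within Hausdorff distance $(k+2d)\eta$ in the maximum norm. If $m<\infty$, the sets of instances are within Hausdorff distance $2km\eta$.

The outer problem in (4) is a concave maximization in at most $d$ variables. Each price vector gives a valid upper bound, whereas sampled models approach the bound from inside.

**Remark 3.1** Part (ii) needs a condition on the context. Take Bernoulli rewards, constant $W$, logged rewards $Y\equiv0$, and $P(A=1)=1/2$. For finitely supported $\nu$, one has $h(1)=\max\{\nu(E):\nu(E)\le1/2\}$. This is below $1/2$ for a uniform law on an odd number of points, and becomes $1/2$ when one atom is split in half. So no fixed number of largest atoms determines it.

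### 3.3 A matching lower bound

**Theorem 3.3** For all $k$, $K$ and $\kappa$, there is a nonempty relatively open set $O$ of decreasing probability vectors in $\mathbb R^{d+1}$ with the following property. For any distinct $\nu,\nu'\in O$, there is a law $P$, with $W$ uniform on $[0,1]$, such that

$$\operatorname{cl}\mathfrak B(P,\nu)\ne\operatorname{cl}\mathfrak B(P,\nu').$$

Two members of $O$ can differ in only their last two coordinates, so $d-1$ atoms do not suffice. More generally, a summary of $\nu$ that serves every log $P$ must be injective on $O$. By invariance of domain, a continuous summary of this kind has at least $d$ real coordinates.

**Remark 3.2** The quadratic counts in Table 1 are needed even for means. For a suitable finite reward alphabet, the proof separates $\nu$ from $\nu'$ by the supremum of $\mu_1+\dots+\mu_k$.

## 4 Consequences for Transfer Learning

### 4.1 Regret

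Take $k=K$, and consider a learner that sees only its own actions and rewards, as in Task 1 of GYZ.

**Corollary 4.1** Let $\eta=0$, and suppose $\nu$ and $\nu'$ have the same $d$ largest masses. At every horizon, every algorithm has the same worst-case expected regret over $\mathfrak B(P,\nu)$ as over $\mathfrak B(P,\nu')$. In particular, the minimax regrets agree.

For any $k$, the largest atom also gives a simple condition under which the marginal adds nothing.

**Corollary 4.2** If $\eta=0$ and $q_1\le1/\min\{k+1,K\}$, then $\operatorname{cl}\mathfrak B(P,\nu)$ is the Manski set. This set consists of all $R$ with $R_a\,d\kappa\ge P(A=a,\,Y\in dy)$ for every $a\le k$.

Thus, with a continuous context, the per-arm intervals use only $q_1$, and they can improve on Manski's only if $q_1>1/2$.

### 4.2 Per-arm bounds and discretization

Take $k=1$, and let $\bar y$ be the largest point in the support of $\kappa$. At context $w$, put $e=P(A=1\mid w)$. Let $t(s)$ be the mean of $\bar y-Y$ over the best fraction $s$ of arm 1's logged rewards, with $t(s)=0$ if $se=0$. Define

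$$\psi_\lambda(P_w)=\min\Big\{\lambda(1-e),\ \inf_{0\le s\le1}\big[\lambda e(1-s)+(1-e)t(s)\big]\Big\}.$$

**Corollary 4.3** If $q_1<1$, then $h^\circ-3\eta\le h(1)\le h^\circ$, where

$$h^\circ=\bar y-\mathbb E\big[(\bar y-Y)\mathbb 1\{A=1\}\big]-\max_{\lambda\ge0}\big\{\mathbb E\,\psi_\lambda(P_W)-\lambda(1-q_1)\big\}.\tag{5}$$

Replacing $Y$ by $1-Y$ gives the corresponding formula for $l(1)$.

GYZ leave open whether discretized bounds converge to the continuous ones (their Sections 3.3 and 7). Take refining finite Borel partitions of $\mathcal W$ and $\mathcal U$ that eventually separate any two points, and finite Borel partitions of $[0,1]$ with mesh tending to zero. At stage $i$, replace $W$ and $U$ by their cells, $Y$ by a point of its cell, and $\kappa$ by its image. Let $l_i(a)$ and $h_i(a)$ be the resulting causal bounds.

**Corollary 4.4** If $\eta=0$ and $U$ is not almost surely constant, then $l_i(a)\to l(a)$ and $h_i(a)\to h(a)$. For constant $U$, convergence can fail.

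## 5 Conclusions

With a continuous context, the confounder's marginal law affects the closed set of compatible bandit instances through exactly $d$ numbers, its largest masses. Per-arm bounds use one of them. The joint problem uses $K$ for Bernoulli rewards and $K(K+1)/2-1$ for continuous rewards.

Our results concern known population laws and finite action sets, and for discrete contexts they hold up to the errors in Theorem 3.2(iii). The lower bound concerns the identified set. We have not shown that the minimax regret alone depends on all $d$ masses. Estimating (4) from a finite log and designing efficient algorithms for the joint set are natural next steps.

## A Proofs

### A.1 Proof of Lemma 3.1

Write $e_j=e_a(\rho_j)$, $x_j=x_a(\rho_j)$, $\beta_j=|\rho_j|-e_j$ and $\alpha_j=c_j-x_j$. The numbers $\alpha_j$ and $\beta_j$ do not depend on how arm $a$ is allocated. With the other arms held fixed, the cost is a constant plus

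$$\sum_j(e_j\alpha_j+\beta_jx_j).\tag{6}$$

Put $\delta=\alpha_v-\alpha_u$. Move a small proportional part of the piece in $u$ to $v$. This leaves $x_u$ unchanged, and the derivative of the cost must be nonnegative. Hence

$$e_v\delta\ge\beta_v(x_v-x_u).\tag{7}$$

Alternatively, move the whole piece in $v$ to $u$. This reduces the number of pieces, so it strictly increases the cost:

$$\frac{\beta_ue_v}{e_u+e_v}(x_v-x_u)>e_v\delta+\beta_vx_v.\tag{8}$$

By (7) and $x_u\ge0$, the right side of (8) is at least $2\beta_v(x_v-x_u)$. Therefore $x_v>x_u$, and

$$\frac{\beta_u}{e_u}\ge\frac{\beta_u}{e_u+e_v}>\frac{2\beta_v}{e_v}.$$

Finally, $c_v-c_u=\delta+x_v-x_u>0$ by (7). ∎

### A.2 Proof of Lemma 3.2

A vector supported on $\{a\}$ has $o_a=0$, so $a$ belongs to no later support. There are therefore at most $k$ vectors with singleton support.

Fix $u$ such that $\sigma=\sigma^u$ has support $E$ with $|E|\ge2$. We claim that some pair in $E$ lies in no later support. Give each ordered pair $(a,b)$ of distinct elements of $E$ the weight $\sigma_a\sigma_b$. The total weight is

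$$\sum_{a\in E}\sigma_a(1-\sigma_a)=\sum_{a\in E}\sigma_a^2\,o^u_a.$$

For $v>u$, let $E_v=E\cap\operatorname{supp}\sigma^v$. By Cauchy–Schwarz and $\sum_{a\in E_v}\sigma^v_a\le1$, the pairs inside $E_v$ have weight

$$\Big(\sum_{a\in E_v}\sigma_a\Big)^2-\sum_{a\in E_v}\sigma_a^2\ \le\ \sum_{a\in E_v}\frac{\sigma_a^2}{\sigma^v_a}-\sum_{a\in E_v}\sigma_a^2\ =\ \sum_{a\in E_v}\sigma_a^2\,o^v_a.$$

For each $a\in E$, we have $o^u_a>0$, and the hypothesis gives $\sum_{v>u:\,a\in E_v}o^v_a<o^u_a$. The later supports together thus cover less than the total weight, which proves the claim.

Assigning such a pair to each $u$ is injective. Hence $N\le k+\binom k2$. ∎

### A.3 Proof of Theorem 3.1

Take a lean minimizer and order its nonempty states by level. Arm $0$ has zero loss, so by Lemma 3.1 it occupies at most one state. For the other states, the vectors $(e_a(\rho_j)/|\rho_j|)_a$ satisfy the hypothesis of Lemma 3.2. There are thus at most $\binom{k+1}2+\mathbb 1\{k<K\}$ nonempty states.

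Now let $m<\infty$. In the notation of A.1, let $z$ be the largest loss in the piece in $u$. Moving a little mass of loss $z$ from $u$ to $v$ gives

$$\delta-\frac{\beta_u}{e_u}(z-x_u)+\frac{\beta_v}{e_v}(z-x_v)\ge0.$$

If $z\ge x_v$, then $\beta_v/e_v\le\beta_u/e_u$ yields $\delta\ge\beta_u(x_v-x_u)/e_u$, contradicting (8). So $z<x_v$, and the pieces of an arm have distinct largest losses. Since $\ell_a$ has at most $m-1$ positive values, each arm has at most $m-1$ pieces of positive mean loss.

Let $u_0$ be a nonempty state of least level. If an arm has a zero-loss piece in a state $u\ne u_0$, Lemma 3.1 shows that it has no piece in $u_0$. By (6), moving this piece to $u_0$ changes the cost by $e_u(c_{u_0}-c_u)\le0$. The levels and the number of pieces do not change. We may therefore assume that all zero-loss pieces lie in $u_0$.

The other $N$ nonempty states contain at most $k(m-1)$ pieces, and at most $k$ of them contain only one piece. Thus $2N-k\le k(m-1)$, or $N\le\lfloor km/2\rfloor$. Combining the two bounds gives at most $d+1$ states. ∎

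### A.4 Proof of Theorem 3.2

We first record two lemmas. For probability vectors padded with zeros, write $p\prec r$ if, for every $j$, the $j$ largest entries of $p$ sum to at most the $j$ largest entries of $r$.

**Lemma A.1** Let $r$ be a probability vector on $[n]$ with $r_1+\dots+r_j\ge S_j$ for $j<n$. Then $\mathcal U$ has a partition into at most $2n-1$ cells whose $\nu$-masses $p$ satisfy $p\prec r$.

*Proof.* Sort $r$ decreasingly, which preserves the hypothesis, and let $\Sigma_j$ be its partial sums. Choose $\delta>0$ below every positive $q_j$ with $j<n$ and below every positive $r_j/n$. Take a finite partition in which atoms heavier than $\delta$ are singletons and all other cells have mass at most $\delta$.

Fix $j<n$. If $q_j>0$, the $j$ largest cells have total mass $S_j\le\Sigma_j$. If $q_j=0<r_j$, their mass is at most $S_{j-1}+j\delta\le\Sigma_j$. If $r_j=0$, then $\Sigma_j=1$. Hence $p\prec r$.

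Suppose there are $N\ge2n$ cells, sorted decreasingly with partial sums $\Pi_j$. Merge the last two. For $j<n$, the new $j$th partial sum is $\max\{\Pi_j,\ \Pi_{j-1}+p_{N-1}+p_N\}$, and

$$\Pi_{j-1}+p_{N-1}+p_N\le\Pi_{j-1}+\frac{1-\Pi_{j-1}}{n-j+1}\le\Sigma_{j-1}+\frac{1-\Sigma_{j-1}}{n-j+1}\le\Sigma_j.$$

The first inequality uses $N-j+1\ge2(n-j+1)$. So merging preserves $p\prec r$, and we repeat until $N<2n$. ∎

The next lemma is the standard extreme-point form of the Lyapunov and Shapley–Folkman theorems.

**Lemma A.2** Let $z_s:\mathcal W\to\mathbb R^D$ be finitely many bounded measurable maps, and let $(\theta_s)$ be a probability vector. There are measurable probability weights $\theta_s(w)$ with

$$\mathbb E\sum_s\theta_s(W)z_s(W)=\sum_s\theta_s\,\mathbb E z_s(W)$$

that are $\{0,1\}$-valued outside at most $D$ atoms of $W$.

*Proof.* The weights satisfying the equation form a nonempty, convex, weak-* compact set. Take an extreme point. Suppose its fractional region contains $D+1$ disjoint sets of positive probability. Shrink each set so that two fixed weights are bounded away from zero on it. Transferring weight between these two coordinates gives $D+1$ perturbations whose effects in $\mathbb R^D$ are linearly dependent. A small nontrivial combination is then feasible with either sign, contradicting extremality. ∎

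**Step 1: the dual formula.** We claim that

$$\sup_{(r,R)\in\mathcal C}\{\langle g,R\rangle-\lambda\cdot r\}=M(g)-\mathbb E\,\varphi_\lambda(P_W).\tag{9}$$

Each $n$-state model allocates $P_w$ at every context, so (3) gives "$\le$".

For the converse, consider the countable family of rational-valued kernels from $(a,y)$ to $[n]$ that are dyadic step functions of $y$. Any allocation kernel can be approximated in $L^1(P_w)$ by members of this family that create no new pieces, and the costs then converge. Thus $\varphi_\lambda(P_w)$ is a countable infimum of measurable functions of $w$. At each $w$, choose the first kernel within $\delta$ of the infimum. This defines an $n$-state model, and near-equality in (3) proves (9).

The model with $U\equiv1$ satisfies all the partial-sum constraints strictly. Lagrange duality therefore holds, with attained multipliers $\gamma_j\ge0$. For $\lambda_i=\sum_{j<i}\gamma_j$,

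$$\sum_{j<n}\gamma_j(r_1+\dots+r_j-S_j)=\lambda\cdot\bar q-\lambda\cdot r.$$

Together with (9), this proves (4).

**Step 2: inclusion.** Take a model with $U\sim\nu$, and prices as in (4). For $j<n$, price the $j$th largest atom, if it exists, at $\lambda_j$. Price all other points at $\lambda_n$. The resulting function satisfies $\mathbb E\lambda(U)=\lambda\cdot\bar q$. We claim that, for almost every $w$,

$$\mathbb E\big[\Phi(Q_{w,U})+\lambda(U)\mid W=w\big]\ge\varphi_\lambda(P_w).\tag{10}$$

If $n\le d$, then $\nu$ has exactly $n$ states, and (10) holds by definition.

Otherwise, fix $w$ and take a finite partition of $\mathcal U$ in which the individually priced atoms are singletons. Refine it so that, on each cell, the set of arms with $e_a(Q_{w,u})>0$ is constant and each $x_a(Q_{w,u})$ varies by at most $\delta$. Merging each cell into one state replaces each mean loss by a weighted average, so the left side of (10) changes by at most $k\delta$. By Theorem 3.1, the resulting finite problem has a minimizer with at most $n$ nonempty states. The $j$th cheapest of these has price at least $\lambda_j$, so the cost is at least $\varphi_\lambda(P_w)$. Letting $\delta\to0$ proves (10).

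By (3), (4) and (10), the model's instance satisfies $\langle g,R\rangle\le\sup_{R'\in\mathfrak B^\circ}\langle g,R'\rangle$ for every $g$. The Hahn–Banach theorem gives $R\in\mathfrak B^\circ$, which completes (i).

**Step 3: realization.** Let $(r,R)\in\mathcal C$ satisfy the partial-sum constraints. Take $p$ from Lemma A.1, and pad $p$ and $r$ to length $2n-1$. Rado's theorem (1952) states that $p\prec r$ implies that $p$ is a convex combination of permutations of $r$. Relabeling states does not change a model's instance. We thus obtain finitely many $(2n-1)$-state models, with weights $\theta_s$, whose average state law is $p$ and whose average instance is $R$.

Let $z_s(w)$ list the first $2n-2$ state probabilities and the $k$ interventional means of model $s$, conditionally on $W=w$. Apply Lemma A.2 with $D=2n-2+k\le2d+k$. Use model $s$ wherever $\theta_s(w)=1$. At each exceptional context, draw the state independently of $(A,Y)$, from the $\theta(w)$-average of the conditional state laws.

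This model reproduces $P$ and has state law exactly $p$. Its means differ from those of $R$ by at most $D\eta$. Finally, draw $U$ from $\nu$ conditioned on the cell named by the state, and let $\pi$ and $f$ depend on $U$ only through that cell. Then $U\sim\nu$, which proves the first part of (iii).

If $m<\infty$, replace each mean by $m-1$ reward probabilities. Now $D\le2d+k(m-1)\le2km$, which proves the second part.

If $\eta=0$, there are no exceptional contexts. The conditional instance of each model is a bounded measurable map from $\mathcal W$ to the separable space $L^1(\kappa)^k$. Approximate these maps by simple functions with total mean error at most $\delta$. Their values span a finite-dimensional space, so Lemma A.2 applies to them together with the state probabilities. The same construction gives a compatible instance within $2\delta$ of $R$. This proves (ii). ∎

### A.5 Proof of Theorem 3.3

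The cost of an allocation depends only on arms and losses, so we work with finitely supported measures on arm–loss pairs. Call nonzero measures $\rho_1,\dots,\rho_N$ with prices $\lambda_1,\dots,\lambda_N$ *rigid* if, for every $s\in[1,2]^N$, the allocation $(s_j\rho_j)_j$ is the unique minimizer for $\sum_js_j\rho_j$. Set $o_a(\rho_j)=\infty$ if arm $a$ is absent from $\rho_j$.

**Lemma A.3** Take a rigid family, a set $E\subseteq[k]$ of one or two arms, and a probability vector $\tau$ with support $E$. Let $\xi_a>0$ satisfy

$$\xi_a\tau_a\,o_a(\rho_j)>4\qquad(a\in E,\ j\le N).$$

If $E=\{a,b\}$, require also $\xi_a=1/\tau_b$ and $\xi_b=1/\tau_a$. Then, for all large $B$, the family stays rigid after adding

$$\rho_{N+1}=B^{-2}\sum_{a\in E}\tau_a\,\delta_{(a,\,B\xi_a)},\qquad\lambda_{N+1}=B.$$

*Proof.* Let $L$ be the largest old loss, and take $B\xi_a>L$. Fix $s\in[1,2]^{N+1}$, put $\epsilon=s_{N+1}B^{-2}$, and let $V(s)$ be the old minimum cost, which is linear in $s$. The proposed allocation costs $V(s)+\gamma B\epsilon$, where $\gamma=1$ if $|E|=1$ and $\gamma=3$ if $|E|=2$.

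Take any minimizer. Let $z$ be the old mass in the new state, and let $\theta_a$ be the fraction of arm $a$'s new mass placed there. Put $\Theta=\sum_{a\in E}(1-\theta_a)$. Since $Bz\le V(s)+3B\epsilon$, we have $z=O(1/B)$.

*Cost of the old states.* Form an allocation of the old measure in two steps. First delete all new mass, which cannot raise any term of the cost. Then return each arm's old mass from the new state to the old state holding the most of that arm. The receiving pieces have masses bounded below, so this raises the cost of the old states by at most $Cz$, with $C$ independent of $B$ and $s$.

The resulting allocation costs at most $V(s)+O(1/B)$. By compactness, lower semicontinuity and rigidity, its distance from $(s_j\rho_j)_{j\le N}$ tends to zero as $B\to\infty$, uniformly in $s$. Hence the odds $o'_{ja}$ against arm $a$ in old state $j$ of our minimizer tend uniformly to $o_a(\rho_j)$.

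Deleting new mass $y$ of arm $a$ from old state $j$ saves at least $o'_{ja}\,y\,(B\xi_a-L)$. For large $B$, this is at least $4By/\tau_a$. Summing over $j$ and $a$, the deletion saves at least $4B\epsilon\Theta$. The old states of our minimizer therefore cost at least

$$V(s)-Cz+4B\epsilon\Theta.$$

*Cost of the new state.* Its price term is at least $Bz+B\epsilon(1-\Theta)$. Suppose $E=\{a,b\}$ and $\theta_a\theta_b>0$, and let $e_a,e_b$ be the arm masses in this state. Since $\tau_a\xi_a\tau_b\xi_b=1$, its $\Phi$-term is at least

$$B\epsilon\Big(\theta_a\tau_a\xi_a\frac{e_b}{e_a}+\theta_b\tau_b\xi_b\frac{e_a}{e_b}\Big)\ge2B\epsilon\sqrt{\theta_a\theta_b}\ge2B\epsilon(1-\Theta).$$

The last lower bound also holds if $\theta_a\theta_b=0$, because then $\Theta\ge1$.

In all cases, the total cost is at least

$$V(s)+\gamma B\epsilon+(B-C)z+(4-\gamma)B\epsilon\Theta.$$

For $B>C$, minimality forces $z=\Theta=0$. Rigidity of the old family then determines the rest of the allocation. ∎

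**Step 1: a graph.** Put $\Delta=\min\{m-2,k-1\}$. Place $[k]$ on a cycle and join vertices at distance at most $\lfloor\Delta/2\rfloor$. If $\Delta$ is odd, add the edges $\{i,i+\lfloor k/2\rfloor\}$ for $i\le\lfloor k/2\rfloor$. This graph has $\lfloor k\Delta/2\rfloor$ edges and maximum degree at most $\Delta$.

If $k=K$, arrange that $\{1,2\}$ is not an edge. Delete that edge if the graph is complete, and renumber the vertices otherwise. In every case the resulting graph $G$ has $d-k$ edges.

**Step 2: a rigid family.** For a pair $\{a,b\}$, use the proportions $\tau_a=5^b/(5^a+5^b)$ and $\tau_b=1-\tau_a$. The odds against $a$ are then $5^{a-b}$.

Start with one state of price zero and loss zero, which is trivially rigid. It contains arm $0$ if $k<K$, and the pair $\{1,2\}$ in the above proportions if $k=K$.

Add one state for each edge of $G$, in lexicographic order. The partners of each arm then appear in increasing order. If an earlier state $j$ pairs $a$ with $b'<b$, then $\xi_a\tau_a\,o_a(\rho_j)=5^{b-b'}>4$, so Lemma A.3 applies. Finally, add one state for each singleton $\{a\}$, $a\in[k]$. All earlier odds against $a$ are positive, so a large $\xi_a$ works.

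We obtain a rigid family with $d+1$ states. By taking each $B$ large, we may assume $|\rho_{j+1}|\le|\rho_j|/2$. Let $O$ consist of the normalizations of the vectors $(s_j|\rho_j|)_j$ with $s\in(1,2)^{d+1}$. These vectors are decreasing and form a relatively open subset of the simplex.

**Step 3: separation.** Take distinct $r,r'\in O$, named so that $\lambda\cdot r'\le\lambda\cdot r$. Let $\rho$ be the normalized measure $\sum_js_j\rho_j$ corresponding to $r$. Costs are homogeneous in mass, so $\rho$ has a unique minimizer. Its state masses are $r$. Call its cost $V$.

Each arm has at most $\Delta+1$ positive losses. Partition $[0,1]$ into $\Delta+2\le m$ sets of positive $\kappa$-measure. Let $\ell_a$ be constant on each set and take the value zero and all of arm $a$'s losses. Put $g_a=-\ell_a$. Choose a law of $(A,Y)$ with reward densities constant on these sets that induces $\rho$, and let $W$ be uniform and independent of $(A,Y)$. This defines $P$.

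With $U\sim r$, use the minimizer at every context. Near-equality in (3) gives

$$\sup_{R\in\mathfrak B(P,r)}\langle g,R\rangle\ge M(g)-V+\lambda\cdot r.$$

With $U\sim r'$, the conditional state masses average to $r'$. Put $\delta=\|r-r'\|_1$. With probability at least $\delta/4$, these masses are at $\ell_1$-distance at least $\delta/2$ from $r$. By compactness, lower semicontinuity and uniqueness, all such allocations cost at least $V+\zeta$ for some $\zeta>0$. By (3),

$$\sup_{R\in\mathfrak B(P,r')}\langle g,R\rangle\le M(g)-V-\zeta\delta/4+\lambda\cdot r'.$$

The two closures therefore differ.

For Remark 3.2, run the construction with $\Delta=k-1$, and let $L$ be the largest loss. Represent loss $x$ by reward $1-x/L$, let $\kappa$ be uniform on the resulting rewards, and take $g_a(y)=Ly$. ∎

### A.6 Proofs for Section 4 and the example

*Corollary 4.1.* On two instances at distance $\delta$, the runs of an algorithm can be coupled to agree for $T$ rounds except with probability at most $T\delta$. The gaps differ by at most $2\delta$, so the expected regrets differ by at most $(T^2+2T)\delta$. Taking closures thus preserves worst-case regret, and Theorem 3.2(ii) applies. ∎

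*Corollary 4.2.* Put $k'=\min\{k+1,K\}$. Since $d\ge k$ and $S_j\le j/k'$, we have $n\ge k'$. Give each of the $k'$ arms left after pooling its own state, placing heavier arms in cheaper states. All $\Phi$-terms vanish, so

$$\varphi_\lambda(P_w)\le\frac1{k'}\sum_{j\le k'}\lambda_j\le\lambda\cdot\bar q.$$

Thus (4) equals $M(g)$, which is the support function of the closed convex Manski set. ∎

*Corollary 4.3.* Here $d=1$ and $n=2$. Take $g(y)=y$ and prices $(0,\lambda)$. In a lean minimizer, arm $0$ occupies at most one state. If it is in the priced state, the best cost is $\lambda(1-e)$. If it is in the free state together with a fraction $s$ of arm 1, the best cost is $\lambda e(1-s)+(1-e)t(s)$. Hence $\varphi_{(0,\lambda)}=\psi_\lambda$, and Theorem 3.2(i) and (iii) apply. ∎

*Corollary 4.4.* It suffices to treat $h(1)$. A nested sequence of cells intersects in at most one point. König's lemma then shows that the largest cell mass tends to the largest atom. So $\eta^{(i)}\to0$ and $q_1^{(i)}\to q_1<1$. By Corollary 4.3, it remains to prove convergence of (5).

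The partitions of $\mathcal W$ generate its Borel $\sigma$-field. By martingale convergence, the discretized conditional laws of $(A,Y)$ converge weakly to $P_W$ almost surely. Also $\bar y^{(i)}\to\bar y$.

The values of $\psi_\lambda$ converge along such a sequence. If the limiting $e$ is zero, use $0\le\psi_\lambda\le\lambda e$. Otherwise, restricting $s$ to $\{0\}\cup[\delta,1]$ changes $\psi_\lambda$ by at most $\lambda\delta$. On $[\delta,1]$, the functions $t$ converge uniformly, because the reward quantile functions converge in $L^1$.

Dominated convergence now gives convergence of $\mathbb E\psi_\lambda$ for each $\lambda$. Since $0\le\psi_\lambda\le1$, the maximum in (5) can be restricted to $\lambda\le1/(1-q_1^{(i)})$. The functions are 1-Lipschitz in $\lambda$, so the maxima converge.

For constant $U$, take Bernoulli rewards, logged rewards $Y\equiv0$, and $W$ uniform on $[0,1]$. Let $A=1$ exactly when $W$ lies outside a closed nowhere dense set of measure $1/2$. Then $h(1)=1/2$. Arm 1 is logged with positive probability in every dyadic interval, so dyadic partitions give $h_i(1)=0$ for all $i$. ∎

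*Inequality (2).* Take $g=(-y,y)$, so that $M(g)=1/3$, and use prices $(0,5/3)$. Each arm has mass $1/2$, of which $1/6$ has loss zero and the rest has loss one. An allocation with arm masses $\alpha$ and $\beta$ in the free state costs at least

$$\tfrac53(1-\alpha-\beta)+\beta\Big(1-\frac1{6\alpha}\Big)^++\alpha\Big(1-\frac1{6\beta}\Big)^+.$$

This expression is symmetric and decreases in each variable on $[0,1/6]$. We may therefore assume $1/6\le\alpha\le\beta\le1/2$. With $v=\beta/\alpha\in[1,3]$, it equals

$$\tfrac53-\tfrac16\big[4(\alpha+\beta)+v+1/v\big]\ \ge\ \tfrac53-\tfrac16\big[2+v+3/v\big]\ \ge\ \tfrac23.$$

Theorem 3.2(i) gives $\mu_2-\mu_1\le\tfrac13-\tfrac23+\tfrac53\varepsilon$, which is (2). ∎
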